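# Zero-Error Sparse Aggregation with Overlapping Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

A server must approximate the average of $n$ clients' $k$-sparse vectors in $\{0,\dots,q\}^d$ to within $\ell_1$ distortion $\varepsilon kq$. The covering scheme of Fan, Ye and Yeung is designed for the worst case, in which the supports are disjoint. We ask how far it can be improved if the average is promised to be $s$-sparse, with an unknown support. The clients may use different encoders, and the server may never fail.

For fixed $\varepsilon\in(0,1)$, arbitrary $q$, and $s/k\ge(\log 4k)^{\omega(1)}$, we determine the total communication cost to first order in three regimes. If $s\ge\sqrt{kd}$ and $nk\to\infty$, it is $(1-\varepsilon)nk\log(d/k)$, so the promise saves nothing. If $s\le\sqrt{kd}$ and $nk\log(s/k)\gg s\log(d/s)$, it is $2(1-\varepsilon)nk\log(s/k)$, twice the cost with a known support. If $nk\log(s/k)\ll s\log(d/s)$ and $n\gg s$, it is $(2s/\varepsilon)\log(d/s)$. The converses hold for arbitrary nonlinear encoders.

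## I. Introduction

Sparse updates in distributed learning and histogram estimation are expensive mainly because their nonzero positions must be named. When many clients draw these positions from one small set, the same index is named many times. Removing this redundancy is difficult because no client knows the set.

Fan, Ye and Yeung [1] studied the communication-accuracy tradeoff for aggregating $k$-sparse vectors under $\ell_1$ distortion $D$. Their covering scheme keeps at most $\lceil k-D/q\rceil$ entries per client, and their converse matches it for binary vectors in sufficiently high dimension. Ye and Fan [2] allowed client-dependent randomized encoders and found the leading coefficient for binary vectors, with $n,k$ fixed and $d\to\infty$. Both converses use inputs whose aggregate has about $nk$ nonzero coordinates. Remark 1 of [1] singles out this lack of overlap as the worst case, leaving open how much favorable overlap would be worth.

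Unknown common supports have been studied under other accuracy requirements. Distributed compressive sensing [3] counts real linear measurements. In sparse distribution estimation [4], [5], each client hashes one sample, and failures are permitted. Chen, Kairouz and Özgür [5] showed that, with enough clients, an unknown support then allows the same order of error as a known one. A factor-two penalty for error-free coding is known for a single sender with an uncertain prior [6]. These results do not give the zero-error tradeoff for lossy aggregation.

We determine that tradeoff to first order in the three regimes stated in the abstract. For fixed relative distortion, large $s/k$ and sufficiently many clients, each retained entry costs
$$\min\{\log(d/k),\,2\log(s/k)\}$$
bits. Overlap therefore starts to help only at $s=\sqrt{kd}$, however many clients share the support. For the remaining cases with $s\le\sqrt{kd}$ and $s=o(nk)$, our bounds differ by a constant factor.

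Section II defines the model, and Section III collects the tools taken from earlier work. Section IV states the characterization. Sections V and VI prove the achievability and converse bounds, and Section VII discusses what remains open.

Logarithms have base $2$. We write $[d]=\{1,\dots,d\}$ and $x^+=\max\{x,0\}$. The $j$-th entry of a vector $x$ is $x(j)$, and $\mathbf 1_A$ is the indicator vector of a set $A$.

## II. Problem Formulation

Let $k\le s\le d$. Client $i\in[n]$ holds a vector $x_i$ in
$$\mathcal X_{d,k,q}=\{x\in\{0,\dots,q\}^d:\|x\|_0\le k\},$$
and the aggregate is $U=\frac1n\sum_i x_i$. An input is *admissible* if $\|U\|_0\le s$, that is, if the union of the supports has at most $s$ elements.

A scheme consists of encoders $\mathcal E_i:\mathcal X_{d,k,q}\to\{0,1\}^{b_i}$ and a decoder that maps the $n$ messages to $\hat U\in\mathbb R^d$. Its cost is $\sum_i b_i$. We denote by $C_s(D)$ the least cost of a scheme with $\|U-\hat U\|_1\le D$ on every admissible input. Throughout,
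$$D=\varepsilon kq,\qquad 0<\varepsilon<1.$$
Randomized encoders with failure probability zero give the same cost, since some seed is then correct on all of the finitely many inputs.

*Remark 1.* Client-dependent encoders are necessary for any gain. Suppose that all clients use one deterministic encoder, as in the covering scheme of [1]. The input $(x,\dots,x)$ is admissible, so a single message determines $x$ to within $D$. Averaging these individual reproductions is accurate on every input, admissible or not.

In the converses, we identify a set $A$ of at most $k$ coordinates with the vector $q\mathbf 1_A$. If two admissible inputs $(A_i)$ and $(B_i)$ produce the same messages, the triangle inequality gives
$$\Big\|\sum_{i}(\mathbf 1_{A_i}-\mathbf 1_{B_i})\Big\|_1\le 2\varepsilon nk. \tag{1}$$

## III. Preliminary and Background

**Spread Distributions:** A random subset $F$ of a finite set $\Omega$ is *$r$-spread* if $\Pr(Q\subseteq F)\le r^{|Q|}$ for every $Q\subseteq\Omega$. A *$p$-random* subset includes each element independently with probability $p$. We use the following theorem of Frankston, Kahn, Narayanan and Park, which builds on [8].

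**Proposition 1** ([7, Theorem 1.1]). *There is an absolute constant $c_0$ with the following property. Suppose that $F$ is $r$-spread, $|F|\le2k$, and $c_0r\log(2k)\le p\le1$. Then a $p$-random subset of $\Omega$ contains a possible value of $F$ with probability at least $1/2$.*

The theorem in [7] is stated in terms of the fractional expectation-threshold. That quantity is at most $r$ for any family supporting an $r$-spread distribution.

**Partitions and Projections:** Lemma 4 adapts the density-restoring partition of Göös, Pitassi and Watson [9]. The comparison in Lemma 5 follows McDiarmid [10]. The replacement rule in Lemma 7 is inspired by the thickness and projection argument of Raz and McKenzie [11]. We prove the versions that we need.

## IV. Main Results

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, and let $n,k,s,d,q$ vary subject to*
$$\frac{\log(s/k)}{\log\log(4k)}\to\infty. \tag{2}$$

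*(a) If $s\ge\sqrt{kd}$ and $nk\to\infty$, then*
$$C_s(D)=(1+o(1))\,(1-\varepsilon)\,nk\log(d/k).$$

*(b) If $s\le\sqrt{kd}$ and $s\log(d/s)=o(nk\log(s/k))$, then*
$$C_s(D)=(2+o(1))\,(1-\varepsilon)\,nk\log(s/k).$$

*(c) If $s=o(n)$ and $nk\log(s/k)=o(s\log(d/s))$, then*
$$C_s(D)=(2+o(1))\,\frac s\varepsilon\log(d/s).$$

*(d) If $s\le\sqrt{kd}$ and $s=o(nk)$, then*
$$1-\varepsilon-o(1)\le\frac{C_s(D)}{nk\log(s/k)+(s/\varepsilon)\log(d/s)}\le2+o(1).$$

For bounded $k$, condition (2) only requires $s\to\infty$. There is no restriction on $q$.

Part (a) limits any improvement of the covering scheme of [1]. By (3) below, that scheme attains (a) when $\log q=o(\log(d/k))$ and either $D/q$ is an integer or $k\to\infty$. It then remains first-order optimal against competitors that have both client-dependent encoders and the promise.

Parts (b) and (c) give the exact improvement in two regimes below the threshold. A publicly known support corresponds to $d=s$, where (a) gives $(1-\varepsilon)nk\log(s/k)$. In regime (b), not knowing the support therefore doubles the cost.

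*Example 1.* Let $k=d^{0.1}$ and $n=d^{0.8}$, so that $d\gg nk$ as in [1]. For $s=d^\sigma$ with fixed $0.1<\sigma\le1$,
$$C_s(D)\sim n(k-D/q)\min\{0.9,\ 2\sigma-0.2\}\log d.$$
At $\sigma=0.55$, clients with full supports share each active coordinate at least $d^{0.35}$ times on average. Even so, no first-order saving is possible.

## V. Achievable Communication Cost

### A. Covering Compression

Fix an integer $J\ge1$. Each client first rounds its entries down to multiples of $q/J$. This adds at most $kq/J$ to the distortion and does not enlarge any support. Let $\mathcal V$ be the set of $k$-sparse vectors with entries in $\{0,q/J,\dots,q\}$, and let $\mathcal V(W)$ consist of those supported in $W\subseteq[d]$.

For $r\le k\le w$, the number of such vectors with at most $r$ nonzero entries among $w$ given coordinates is
$$\sum_{t\le r}\binom wtJ^t\le\Big(\frac{wJ}k\Big)^r\sum_t\binom wt\Big(\frac kw\Big)^t\le\Big(\frac{wJ}k\Big)^re^k. \tag{3}$$
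The next lemma is the covering scheme of [1], with the uneven allocation of entries used in [2].

**Lemma 1.** *If $\varepsilon$ is fixed, $nk\to\infty$ and $d/k\to\infty$, then $C_s(D)\le(1+o(1))(1-\varepsilon)nk\log(d/k)$.*

*Proof.* For $J\ge1/\varepsilon$, choose integers $0\le r_i\le k$ with sum $\lceil(1-\varepsilon+1/J)nk\rceil$. Client $i$ sends its $r_i$ largest rounded entries, and the server averages the received vectors. The distortion is at most $\frac qn\sum_i(k-r_i)+kq/J\le D$. By (3), the cost is at most $\sum_ir_i\log(dJ/k)+O(nk)$. Let $J\to\infty$ sufficiently slowly. ∎

### B. Hashing with Joint Decoding

Now only the first $m$ clients transmit. Client $i\le m$ sends a hash $h_i(v_i)$ of its rounded vector $v_i$. We measure the collisions inside a set $W\subseteq[d]$ by
$$\chi(W)=\sum_{i\le m}\big(|\mathcal V(W)|-|h_i(\mathcal V(W))|\big).$$

**Lemma 2.** *Let $a>0$, $V=(eJ^3s/k)^k$ and $b=\lceil a+2\log V\rceil$. There are functions $h_1,\dots,h_m:\mathcal V\to\{0,1\}^b$ such that every $W$ with $|W|\le J^2s$ satisfies*
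$$a\,\chi(W)\le|W|\log(d/s)+(m+s)\log e. \tag{4}$$

*Proof.* Choose all hash values independently and uniformly, and fix such a $W$. By (3), $|\mathcal V(W)|\le V$. Expose the hash values on $\mathcal V(W)$ one at a time. Each repeats an earlier value of the same function with conditional probability at most $V2^{-b}$, and $\chi(W)$ counts the repeats. Hence
$$\mathbb E\,2^{a\chi(W)}\le(1+2^aV2^{-b})^{mV}\le e^m.$$
Since $\sum_{W\subseteq[d]}(s/d)^{|W|}\le e^s$, some choice of the functions satisfies
$$\sum_{|W|\le J^2s}(s/d)^{|W|}\,2^{a\chi(W)}\le e^{m+s}.$$
Each term obeys the same bound, which is (4). ∎

Fix these functions and the received messages. Let $\mathcal L$ be the set of tuples in $\mathcal V^m$ that produce these messages and have joint support of size at most $s$. To obtain the constant in Theorem 1(c), the decoder uses a center of $\mathcal L$ rather than an arbitrary member.

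**Lemma 3.** *There is a random tuple $Z\in\mathcal V^m$ such that, for every $(v_1,\dots,v_m)\in\mathcal L$,*
$$\mathbb E\,|\{i:Z_i\ne v_i\}|\le t:=\frac{s\log(ed/s)+m\log e}a+\frac mJ.$$

*Proof.* By the minimax theorem, it suffices to show that every distribution on $\mathcal L$, with marginals $p_1,\dots,p_m$, satisfies
$$\sum_i\big(1-\max_vp_i(v)\big)\le t. \tag{5}$$

Draw $J^2$ independent tuples from the distribution. Let $\hat p_i$ be the empirical marginals, and let $f(j)$ be the fraction of sampled tuples whose joint support contains $j$. For $\theta\in(0,1)$, put $W_\theta=\{j:f(j)>\theta\}$. Then
$$|W_\theta|\le J^2s,\qquad\int_0^1|W_\theta|\,d\theta=\sum_jf(j)\le s.$$
The vectors $v$ with $\hat p_i(v)>\theta$ all lie in $\mathcal V(W_\theta)$ and share one value of $h_i$. Therefore
$$\sum_i\big(|\{v:\hat p_i(v)>\theta\}|-1\big)^+\le\chi(W_\theta).$$
Integrating over $\theta$ and using (4) gives $\sum_i(1-\max_v\hat p_i(v))\le t-m/J$. Finally,
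$$\mathbb E\max_v\hat p_i(v)\le\max_vp_i(v)+\mathbb E\|\hat p_i-p_i\|_2\le\max_vp_i(v)+1/J,$$
and (5) follows. ∎

**Theorem 2.** *For all integers $J\ge1$ and $1\le m\le n$, and every $a>0$, there is a scheme with cost at most $m\big(a+2k\log(eJ^3s/k)+1\big)$ and distortion at most*
$$kq\Big(1-\frac mn+\frac3J+\frac{2s\log(ed/s)+3m}{an}\Big).$$
*Consequently, if $0<\gamma\le\varepsilon$ are fixed and $n,\ s/k,\ d/s\to\infty$, then*
$$C_s(D)\le(2+o(1))(1-\varepsilon+\gamma)\Big(nk\log\frac sk+\frac s\gamma\log\frac ds\Big). \tag{6}$$

*Proof.* The server outputs $\hat U=\frac1n\sum_{i\le m}\mathbb EZ_i$. The silent clients contribute at most $kq(1-m/n)$ to the distortion, and rounding contributes at most $kq/J$. The true rounded tuple lies in $\mathcal L$, and two vectors of $\mathcal V$ are at distance at most $2kq$. Decoding therefore contributes at most $2kqt/n$. Since $2\log e<3$, the first statement follows.

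For (6), take $J>3/\gamma$ and
$$m=\lceil(1-\varepsilon+\gamma)n\rceil,\qquad a=\frac{2s\log(ed/s)+3n}{(\gamma-3/J)\,n}.$$
The distortion is then at most $\varepsilon kq$. Let $J\to\infty$ with $\log J=o(\log(s/k))$. ∎

## VI. Converse Using Confusable Inputs

Counting aggregates, as in [1], cannot give a bound linear in $n$ here, because there are at most $\binom ds(nq+1)^s$ admissible aggregates. We instead construct two inputs with the same messages and apply (1).

### A. The Cost per Entry

We first find a collision for each client. We then place these collisions in one small support, arranged so that their effects do not cancel.

**Lemma 4.** *Let $X$ be a uniform $k$-subset of a finite set $\Omega$, let $\rho=k/|\Omega|<\tau\le1$, and let $h$ be any function of $k$-subsets. There is an exchangeable pair $(X,Y)$ with $h(X)=h(Y)$ such that*

*i) $\Pr(Q\subseteq Y\setminus X\mid X)\le\tau^{|Q|}$ for every $Q\subseteq\Omega$;*

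*ii) $\displaystyle\mathbb E|Y\setminus X|\ge(1-\tau)k-\frac{H(h(X))+2}{\log(\tau/\rho)}$.*

*Proof.* Partition each fiber $\mathcal A$ of $h$ as follows. Let $\mathcal R\subseteq\mathcal A$ be the family not yet removed. Choose an inclusion-maximal set $T$ contained in at least $\tau^{|T|}|\mathcal R|$ members of $\mathcal R$. Such a set exists because the empty set qualifies. Remove the members containing $T$ as one part $\mathcal P$, with core $T$, and repeat.

Given $X$, let $Y$ be uniform on the part containing $X$. This pair is exchangeable. By maximality, a set $Q$ disjoint from $T$ lies in at most $\tau^{|Q|}|\mathcal P|$ members of $\mathcal P$. Since $T\subseteq X$, this proves i). It also gives $\mathbb E|X\cap Y|\le\mathbb E|T|+\tau k$.

Write $N=\binom{|\Omega|}k$. At most $\rho^{|T|}N$ of all $k$-subsets contain $T$, so $\tau^{|T|}|\mathcal R|\le\rho^{|T|}N$. Equivalently,
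$$|T|\log(\tau/\rho)\le\log\frac N{|\mathcal A|}+\log\frac{|\mathcal A|}{|\mathcal R|}.$$
The first term on the right has mean $H(h(X))$. For the second, list a fiber of size $M$ in order of removal. Its $t$-th member from the end was removed when $|\mathcal R|\ge t$. The mean over the fiber is thus at most $\frac1M\log(M^M/M!)\le\log e<2$. This proves ii). ∎

For $p\le1/3$, a *$p$-coloring* treats the elements $j\in[d]$ independently. It gives $j$ one of the colors $0,1,2$, each with probability $p$, and otherwise leaves $j$ uncolored. We regard the coloring as a subset of $[d]\times\{0,1,2\}$.

**Lemma 5.** *Let $F\subseteq[d]\times\{0,1,2\}$ be $r$-spread, with $|F|\le2k$ and at most one pair $(j,\cdot)$ for each $j$. Suppose that $0<\eta\le1/2$ and $c_0r\log(2k)/\eta\le p\le1/3$. Then a $p$-coloring contains a possible value of $F$ with probability at least $1-\eta$.*

*Proof.* Put $u=\lceil\log(1/\eta)\rceil\le1/\eta$. A $p$-random set can be coupled to contain the union of $u$ independent $(p/u)$-random sets. By Proposition 1, it contains a possible value of $F$ with probability at least $1-2^{-u}\ge1-\eta$.

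Now change the $p$-random set into a $p$-coloring, one coordinate $j$ at a time. Condition on all other coordinates. Either the event already holds, or it holds exactly when $j$ carries a color from some set $\Sigma\subseteq\{0,1,2\}$. In the latter case, its probability changes from $1-(1-p)^{|\Sigma|}$ to $|\Sigma|p$, which is no smaller. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n,k,s,d,q$ and $0<\eta\le(1-\varepsilon)/4$,*
$$C_s(D)\ge(1-\varepsilon-4\eta)\,nk\Lambda-2n,\qquad\Lambda=\min\Big\{\log\frac{\eta d}k,\ 2\log\frac{c\,\eta^3s}{k\log(2k)}\Big\}.$$

*Proof.* Take $c=1/(3c_0)$. We may assume $\Lambda>0$. Put $\rho=k/d$ and $\tau=2^\Lambda\rho$, so that $\rho<\tau\le\eta$. Fix a scheme of distortion at most $D$, and define
$$t_i=(1-2\eta)k-(b_i+2)/\Lambda.$$

Consider a client with $t_i>0$, and apply Lemma 4 to $\mathcal E_i$. The resulting pair has $\mathbb E|Y\setminus X|\ge t_i+\eta k$. Since $|Y\setminus X|\le k$,
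$$\Pr(|Y\setminus X|\ge t_i)\ge\eta. \tag{7}$$
Record the pair as a set $F$ by giving color $0$ to $X\cap Y$, color $1$ to $X\setminus Y$, and color $2$ to $Y\setminus X$.

Let $Q\subseteq[d]\times\{0,1,2\}$ have color classes $Q_0,Q_1,Q_2$. If these are not disjoint, then $\Pr(Q\subseteq F)=0$. Otherwise, exchangeability lets us assume $|Q_2|\le|Q_1|$. Uniformity of $X$ and Lemma 4 i) then give
$$\Pr(Q\subseteq F)\le\rho^{|Q_0|+|Q_1|}\,\tau^{|Q_2|}\le(\rho\tau)^{|Q|/2}. \tag{8}$$
The square root in (8) is the source of the factor two in $\Lambda$. After conditioning on the event in (7), $F$ is $r$-spread with
$$r=\frac{\sqrt{\rho\tau}}\eta=\frac{2^{\Lambda/2}k}{\eta d}\le\frac{c\,\eta^2s}{d\log(2k)}.$$

Draw a single $p$-coloring for all clients, with $p=\eta s/(3d)$. Call client $i$ *served* if $t_i>0$ and the coloring contains a possible value of its conditioned set $F$. By Lemma 5, each client with $t_i>0$ is served with probability at least $1-\eta$. By Markov's inequality, the event $\mathcal G$ that at most $s$ coordinates are colored also has probability at least $1-\eta$.

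Suppose that $\mathcal G$ occurs. Give each served client a pair $(A_i,B_i)$ whose record lies in the coloring, and give every other client $A_i=B_i=\emptyset$. Both inputs are admissible, and their messages agree. All the sets $A_i\setminus B_i$ have color $1$, and all the sets $B_i\setminus A_i$ have color $2$. There is thus no cancellation in (1), and
$$\sum_{i\text{ served}}t_i\le\sum_i|B_i\setminus A_i|\le\varepsilon nk.$$
Multiplying by the indicator of $\mathcal G$ and taking expectations gives
$$\varepsilon nk\ge(1-2\eta)\sum_it_i^+\ge(1-4\eta)nk-\frac{\sum_ib_i+2n}\Lambda.$$
Rearranging completes the proof. ∎

*Remark 2.* The proof uses $b_i$ only as an upper bound on $H(\mathcal E_i(X))$, and giving the same uniform $X$ to every client is admissible. Theorem 3 therefore also bounds the worst-case expected total length of prefix-free schemes that use shared randomness and never fail.

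### B. The Cost of Locating the Support

Fix disjoint sets $\Omega_1,\Omega_2\subseteq[d]$ of size $d'=\lfloor d/2\rfloor$, and a scheme of distortion at most $D$. The next lemma lets the two confusable inputs spend their support budgets on different clients.

**Lemma 6.** *For $\alpha=1,2$, let $S_\alpha\subseteq\Omega_\alpha$, and let $I_1,I_2$ be disjoint sets of clients. Suppose that each $i\in I_\alpha$ has $k$-sets $A_i\subseteq S_\alpha$ and $B_i\subseteq\Omega_\alpha$ with $\mathcal E_i(A_i)=\mathcal E_i(B_i)$, and that*
$$\Big|\bigcup_{i\in I_\alpha}B_i\setminus S_\alpha\Big|\le s-|S_1|-|S_2|,\qquad\alpha=1,2.$$
*Then $\sum_\alpha\sum_{i\in I_\alpha}|B_i\setminus S_\alpha|\le\varepsilon nk$.*

*Proof.* The first input uses $B_i$ on $I_1$ and $A_i$ on $I_2$. The second uses $A_i$ on $I_1$ and $B_i$ on $I_2$. All other clients hold $\emptyset$. Both inputs are admissible, and their messages agree. On $\Omega_\alpha$, the entries of the vector in (1) sum to zero, while those outside $S_\alpha$ sum to $\pm\sum_{i\in I_\alpha}|B_i\setminus S_\alpha|$. Its norm on $\Omega_\alpha$ is therefore at least $2\sum_{i\in I_\alpha}|B_i\setminus S_\alpha|$. Now apply (1). ∎

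When individual messages are short, we can make $B_i$ avoid $S_\alpha$ altogether. We pass a tuple of coordinates from client to client and replace each coordinate shortly before the messages would identify it.

**Lemma 7.** *Consider $m$ clients whose messages have at most $b$ bits each and $\beta$ bits in total. Let $\Omega\in\{\Omega_1,\Omega_2\}$, let $v\ge k$ be an integer, and let $1\le R\le d'$. Let $S$ consist of $v$ independent uniform draws from $\Omega$. Except with probability at most*
$$2^{\beta+mk}(R/d')^{v-k}+\frac{mkv\,2^{b+2k}}R+\frac{v^2}{d'}, \tag{9}$$
*there are $k$-sets $A_i\subseteq S$ and $B_i\subseteq\Omega\setminus S$ with $\mathcal E_i(A_i)=\mathcal E_i(B_i)$ for all $i$ and $|\bigcup_iB_i|\le v$.*

*Proof.* Let $Z_1,Z_2,\dots$ be independent and uniform on $\Omega$, with $S=\{Z_1,\dots,Z_v\}$. We define tuples $W_i\in\Omega^k$, messages $M_i$, position sets $T_i\subseteq[k]$, and transcripts $\Pi_i=(M_1,T_1,\dots,M_i,T_i)$.

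Start with $W_1=(Z_1,\dots,Z_k)$. Let $M_i$ be the message of client $i$ on the set of entries of $W_i$. For $w\in\Omega^k$, let $P_i(w)$ be the probability that $(\Pi_{i-1},M_i)$ takes its observed value and $W_i=w$. For $T\subseteq[k]$, let $P_i^T(w)$ be the sum of $P_i(w')$ over all $w'$ that agree with $w$ outside $T$.

For $i<m$, choose by a fixed rule an inclusion-maximal set $T_i$ satisfying
$$P_i^{T_i}(W_i)\le R^{|T_i|}P_i(W_i). \tag{10}$$
The empty set always qualifies. Obtain $W_{i+1}$ from $W_i$ by replacing the positions in $T_i$ with the next unused terms of $Z$. Finally, put $T_m=[k]$ and $\Pi=\Pi_m$. At every stage, the sequence of unused terms is uniform and independent of the past.

*Step 1: few terms are used.* The construction uses $N=k+\sum_{i<m}|T_i|$ terms. By (10),
$$P_{i+1}(W_{i+1})\le P_i^{T_i}(W_i)\,(d')^{-|T_i|}\le P_i(W_i)\,(R/d')^{|T_i|}.$$
Hence $P_m(W_m)\le(d')^{-k}(R/d')^{N-k}$. The triple $(\Pi_{m-1},M_m,W_m)$ determines $N$ and takes at most $2^{\beta+mk}(d')^k$ values. Summing over those with $N>v$ bounds $\Pr(N>v)$ by the first term of (9).

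*Step 2: the transcript does not identify a used term.* Let $\Gamma$ assign to each transcript a set of at most $v$ coordinates. We claim that, for all $i\in[m]$ and $u\in[k]$,
$$\Pr\big(u\in T_i,\ W_i(u)\in\Gamma(\Pi)\big)\le v\,2^{b+2k}/R. \tag{11}$$
If $u\in T_i$, then $\Pi$ is determined by $\Pi_i$, the entries of $W_i$ other than $W_i(u)$, and the terms unused after $W_i$ is formed. We split the event in (11) into two cases.

**Case 1:** $i=1$ or $u\in T_{i-1}$. Condition on $\Pi_{i-1}$, the other entries of $W_i$, and the unused terms. Then $W_i(u)$ is uniform. The pair $(M_i,T_i)$ has at most $2^{b+k}$ values. On the event $u\in T_i$, the set $\Gamma(\Pi)$ therefore lies in a fixed set of size at most $v2^{b+k}$. This case contributes at most $v2^{b+k}/d'$.

**Case 2:** $T_{i-1}=T$ for a fixed set $T$ not containing $u$. Condition only on $(\Pi_{i-2},M_{i-1})$, the entries of $W_{i-1}$ outside $T\cup\{u\}$, and the terms unused after $W_{i-1}$ is formed. On the event $\{T_{i-1}=T,\ u\in T_i\}$, the set $\Gamma(\Pi)$ again lies in a fixed set of size at most $v2^{b+k}$. On that event, $W_i(u)=W_{i-1}(u)$, and the realized value of $W_{i-1}(u)$ has conditional probability
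$$\frac{P_{i-1}^T(W_{i-1})}{P_{i-1}^{T\cup\{u\}}(W_{i-1})}<\frac1R,$$
by maximality in (10). Each of the $2^{k-1}$ choices of $T$ thus contributes at most $v2^{b+k}/R$.

Since $R\le d'$, adding the two cases proves (11).

*Step 3: resampling.* Let $Z'$ be a conditionally independent copy of $Z$ given $\Pi$. It yields tuples $W_i'$ with the same messages and the same $N$. The set $\{Z_1',\dots,Z_v'\}$ is a function of $\Pi$ and independent randomness. Moreover, every used term of $Z$ equals $W_i(u)$ for some $i$ and some $u\in T_i$. By (11) and a union bound, the probability that some $W_i$ meets $\{Z_1',\dots,Z_v'\}$ is at most the second term of (9). By symmetry, the same bound holds for the probability that some $W_i'$ meets $S$.

The last term of (9) bounds the probability of a repetition among the first $v$ terms of $Z$ or among those of $Z'$. If none of these failures occurs, take $A_i$ and $B_i$ to be the sets of entries of $W_i$ and $W_i'$. ∎

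**Theorem 4.** *Fix $\varepsilon\in(0,1)$, and let $s/k\to\infty$.*

*i) If $s=o(nk)$, then $C_s(D)\ge(2-o(1))\frac{1-\varepsilon}\varepsilon\,s\log(d/k)$.*

*ii) If $s=o(n)$ and $nk\log(s/k)=O(s\log d)$, then $C_s(D)\ge(2-o(1))\frac s\varepsilon\log d$.*

*Proof.* Fix an optimal scheme, with cost $C$.

i) Form $g=\lfloor n/m\rfloor$ disjoint groups of
$$m=\Big\lceil\frac{\varepsilon nk}{2(s-3k)}\Big\rceil$$
clients each. The assumptions give $m\to\infty$ and $gk\sim2s/\varepsilon$. Fix a small $\eta>0$. For a group $G$ with total message length $b_G$, put
$$t_G=\Big((1-\eta)k-\frac{b_G+2}{\log(\eta d'/k)}\Big)^+.$$

Suppose that $\sum_Gt_G\ge2s$. Since $t_G\le k$, the groups can be split into two collections, each with sum at least $s-k$. For collection $\alpha$, draw one uniform $k$-set $S_\alpha\subseteq\Omega_\alpha$. For each of its groups, apply Lemma 4 with $X=S_\alpha$, $\tau=\eta$ and $h=(\mathcal E_i)_{i\in G}$. This gives a set $Y_G$ that has the same messages as $S_\alpha$ throughout $G$, with $\mathbb E|Y_G\setminus S_\alpha|\ge t_G$.

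In each collection, fix an outcome with $\sum_G|Y_G\setminus S_\alpha|\ge s-k$. Discard groups until this sum lies in $(s-3k,\,s-2k]$. Apply Lemma 6 with $A_i=S_\alpha$ and $B_i=Y_G$ for the clients $i$ of each remaining group $G$. It gives $2m(s-3k)<\varepsilon nk$, contradicting the choice of $m$.

Therefore $\sum_Gt_G<2s$, and so
$$C\ge\big((1-\eta)gk-2s\big)\log(\eta d'/k)-2g.$$
Since $\eta$ is arbitrary, i) follows.

ii) Write $L=\log d$. The assumptions give $k\log(s/k)=o(L)$ and $nk=o(sL)$. Hence $k$, $\log s$ and $\log(nk)$ are all $o(L)$.

Suppose that $C\le(1-\zeta)\,2sL/\varepsilon$ along a subsequence, for some fixed $\zeta\in(0,1)$. Choose $\varepsilon'\in(\varepsilon,1)$ with $(1-\zeta)\varepsilon'/\varepsilon\le1-\zeta/2$. The $\lfloor\varepsilon'n\rfloor$ shortest messages have total length at most $(2-\zeta)sL$. Each has length at most
$$b=\frac C{(1-\varepsilon')n}=o(L).$$

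Put $g=\lceil\sqrt{s/k}\rceil$. Deal these clients cyclically, in order of message length, into $2g$ batches. The total lengths of any two batches differ by at most $b$. Each batch thus has $m\le n/g$ clients and a total length $\beta$ satisfying
$$\beta+mk\le(1-\zeta/2+o(1))\,sL/g.$$
Apply Lemma 7 with
$$v=\lfloor(1-\zeta/4)s/g\rfloor,\qquad R=(nk)^3\,2^{b+2k}.$$
Since $k=o(v)$ and $\log R=o(L)$, we have $(v-k)\log(d'/R)=(1-\zeta/4-o(1))sL/g$. The first term of (9) therefore tends to zero. The second is at most $1/(nk)$, and the third tends to zero because $\log s=o(L)$.

Use one random set $S_1\subseteq\Omega_1$ for $g$ of the batches, and one random set $S_2\subseteq\Omega_2$ for the others. By averaging, for some choice of these sets the conclusion of Lemma 7 holds for batches containing $(1-o(1))\varepsilon'n>\varepsilon n$ clients in total. Eventually $gv\le s-2v$, so Lemma 6 applies to these clients. Each contributes $k$ to the sum in that lemma, which then exceeds $\varepsilon nk$. This contradiction proves ii). ∎

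### C. Comparison with the Achievable Cost

*Proof of Theorem 1.* Under (2), Theorem 3 with $\eta\to0$ sufficiently slowly gives
$$C_s(D)\ge(1-o(1))(1-\varepsilon)\,nk\min\{\log(d/k),\,2\log(s/k)\}. \tag{12}$$
The first term attains the minimum exactly when $s\ge\sqrt{kd}$. Part (a) follows from (12) and Lemma 1.

In each of (b), (c) and (d), we have $s=o(nk)$ and eventually $d/s\ge s/k$. Thus $n\to\infty$ and $d/s\to\infty$, so (6) applies. For (b), compare (12) with (6) for arbitrarily small fixed $\gamma$. For (c), compare Theorem 4 ii) with (6) for $\gamma=\varepsilon$. For (d), the upper bound is (6) with $\gamma=\varepsilon$, and the lower bound follows by averaging (12) and Theorem 4 i). ∎

## VII. Conclusion and Discussion

Disjoint supports are not needed to make covering optimal at zero error. Under the conditions of Theorem 1(a), a common support of size $\sqrt{kd}$ is already as costly, to first order, as unrestricted inputs. Below this threshold, client-dependent hashing with joint decoding attains the optimal leading constant in regimes (b) and (c).

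Some cases with $s<\sqrt{kd}$ remain open. We do not determine the leading constant when $nk\log(s/k)$ and $s\log(d/s)$ are comparable, or when $s$ is proportional to $nk$. If the assumption $s=o(n)$ in (c) is weakened to $s=o(nk)$, Theorem 4 i) and (6) leave a gap of a factor $1/(1-\varepsilon)$.

The converses do not cover a positive failure probability. The hash functions of Section V are not explicit, and the decoder solves an exponentially large linear program. An efficient scheme with the same cost would be of interest.
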